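\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[most]{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem*{definition*}{Definition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ml}{\mathrm{ml}}

\title{The Deployment Complexity of Agnostic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the sample complexity of reinforcement learning depends on the number of rounds of data collection, for an arbitrary finite policy class and with no assumption on the MDP. The governing quantity is the \emph{tree number} $T$ of the class: the largest number of branches that its policies can follow in a decision tree with one level per time step. With $K$ deployments, roughly $T^{1/K}$ episodes are necessary whenever episodes can end in a failure state, and $T^{1/K}\cdot B$ episodes always suffice. The factor $B$ depends neither on $K$ nor on the number of states. It is quasi-polynomial in the spanning capacity for every class, and polynomial for classes with the sunflower property. Matching bounds on the number of deployments were previously known for tabular and linear MDPs. The policies that our algorithm deploys remember the current episode, and we show that they must. Without memory, the cost of one deployment is a fractional clique number, which can be exponentially larger than $T$.
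\end{abstract}

\section{Introduction}

In medicine, robotics and recommendation, putting a new policy into service is often far more expensive than running it once it is there. Data is then collected in a few large rounds, called \emph{deployments}, and the learner may change its behavior only between rounds~\cite{MFM21,HCZ22}. This leads to a basic question:
\begin{center}
\emph{How many deployments does it take to compete with a given class of policies?}
\end{center}

The question is well understood when the dynamics are structured. In tabular MDPs of horizon $H$, a single deployment requires exponentially many episodes~\cite{XLD22}, and the number of deployments needed for polynomial sample complexity is $H$ up to logarithmic factors~\cite{QYMW22,ZJZJ22}. Similar bounds hold for linear MDPs~\cite{HCZ22,QW23}. With general value function approximation there are upper bounds on the number of policy switches, under completeness and eluder-type assumptions~\cite{KSWY21,ZHG24}.

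Agnostic reinforcement learning makes no such assumptions. The learner receives a class $\Pi$ of policies and must do almost as well as its best member, in every MDP~\cite{KMN99}. Jia, Li, Rakhlin, Sekhari and Srebro~\cite{JLR23} introduced the \emph{spanning capacity} $C$ of a class and showed that it determines the sample complexity when a simulator is available. Without a simulator, they proved a superpolynomial lower bound in general and a polynomial upper bound for classes with a \emph{sunflower} property; see also~\cite{Li25}. The recent paper~\cite{W26} gives a minimax characterization of online policy learning and sharp thresholds for the spanning capacity. These results place no limit on adaptivity. To our knowledge, the trade-off between deployments and episodes has remained open for general policy classes.

\paragraph{Our Contribution.}
We show that this trade-off is controlled by one parameter, and that the parameter is not the spanning capacity.

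\begin{tcolorbox}[colback=white,arc=0mm,boxrule=0.5pt]
\begin{definition*}[Tree Number]
Consider a tree of depth $H$ in which every node at depth $h-1$ is labeled by a state of time step $h$ and has one child for each action. Different nodes may carry the same state. The \emph{tree number} $T=T(\Pi)$ is the maximum, over such trees, of the number of branches followed by policies in $\Pi$.
\end{definition*}
\end{tcolorbox}

The spanning capacity counts the state-action pairs that $\Pi$ can reach, whereas the tree number counts the ways of reaching them. For the class of all policies on a small state space, the first is small and the second is exponential in $H$. Let $n_K$ be the number of episodes needed to learn $\Pi$ with $K$ deployments.
\begin{enumerate}
\item We prove matching bounds on the dependence of $n_K$ on $K$.
\begin{itemize}
\item[(i)] For every class with failure states, $n_K\ge((T/2)^{1/K}-1)/H$.
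\item[(ii)] For every class, $n_K\le T^{1/K}\cdot B$. Here $B$ is independent of $K$, quasi-polynomial in $C$, $H$ and the inverse accuracy, and polylogarithmic in $|\Pi|$.
\end{itemize}
Hence a sufficiently large budget of $n$ episodes calls for about $\log T/\log n$ deployments.
\item We show that the deployed policies need memory. For one memoryless deployment, $T$ is replaced by the fractional clique number of a contradiction graph. For every fixed $K$, one deployment with memory can be exponentially cheaper than $K$ deployments without it.
\end{enumerate}
The main work is the upper bound. Its contribution is the dependence on $K$, and we claim no novelty for what it implies under unlimited adaptivity. All our results are statistical: the algorithm is not computationally efficient.

\paragraph{Organization.}
Section~\ref{sec:main} states the theorems and outlines the proofs, and Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:deploy} proves the lower bound, and proves the upper bound under a covering condition. Section~\ref{sec:cores} verifies that condition for every class. Section~\ref{sec:future} lists open questions, and Appendix~\ref{app:memory} treats memoryless deployments.

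\section{Main Results}\label{sec:main}

Throughout, $\Pi$ is a finite class of at least two deterministic Markov policies, with spanning capacity $C$ and tree number $T$. We write $n_K(\Pi;\eps,\delta)$ for the least number of episodes with which $K$ deployments find, with probability $1-\delta$, a policy that is within $\eps$ of the best member of $\Pi$. Formal definitions appear in Section~\ref{sec:prelim}.

\subsection{The Price of Few Deployments}

We say that $\Pi$ \emph{has failure states} if each layer $h$ has at least two states, including a state $\bot_h$ on which all policies of $\Pi$ agree. This models episodes that can end early. A lower bound needs some assumption of this kind, since with one state per layer the problem splits into $H$ separate bandits.

\begin{theorem}[Lower Bound]\label{thm:lower}
Suppose that $\Pi$ has failure states, $\eps<1/2$ and $\delta\le 1/2$. Then for every $K\ge1$,
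\[ n_K(\Pi;\eps,\delta)\ \ge\ \frac{(T/2)^{1/K}-1}{H}. \]
\end{theorem}

\begin{theorem}[Upper Bound]\label{thm:upper}
For every class $\Pi$, all $\eps,\delta\in(0,1)$ and every $K\ge 1$,
\[ n_K(\Pi;\eps,\delta)\ \le\ T^{1/K}\cdot B, \]
where $B$ does not depend on $K$ and satisfies the following bounds.
\begin{enumerate}
\item $B\le Y^{O(1+\log C/\log\log Y)}\cdot\log^3(2|\Pi|/\delta)$, where $Y=16CH/\eps$.
\item If $\Pi$ is a $\Gamma$-sunflower, then $B\le\poly(\Gamma,C,H,1/\eps)\cdot\log^3(2|\Pi|/\delta)$.
\end{enumerate}
Moreover, the algorithm estimates the value of every policy in $\Pi$ to within $\eps/2$.
\end{theorem}

The factor $B$ has to depend on $C$. Even with unlimited adaptivity, $\Omega(C/H)$ episodes are necessary for small constant $\eps,\delta$, and no bound polynomial in $C$, $H$, $1/\eps$ and $\log|\Pi|$ holds for all classes~\cite{JLR23}. Solving the two theorems for $K$ gives the following.

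\begin{corollary}[Deployment Complexity]\label{cor:deploy}
Under the assumptions of Theorem~\ref{thm:lower}, let $K(n)$ be the least number of deployments with which $n$ episodes suffice. For every $n>B$,
\[ \frac{\log (T/2)}{\log(nH+1)}\ \le\ K(n)\ \le\ \Bigl\lceil\frac{\log T}{\log (n/B)}\Bigr\rceil . \]
\end{corollary}

The theorems also yield a qualitative characterization. Fix small constants $\eps,\delta$, and consider classes with failure states and $\log|\Pi|\le\poly(H)$. Such classes can be learned with $K$ deployments and quasi-polynomially many episodes if and only if both $C$ and $T^{1/K}$ are quasi-polynomial in $H$.

Here are three examples, each with failure states and with $B$ polynomial.
\begin{itemize}
\item The class of all policies on $\poly(H)$ states has $T=|\cA|^H$. Thus $n_K$ equals $|\cA|^{H/K}$ up to polynomial factors, in agreement with the known tabular bounds.
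\item On the same states, take two actions and allow at most $d\le H^{0.9}$ departures from a default policy. Then $T=\sum_{i\le d}\binom Hi$, and polynomial sample complexity takes $\Theta(d)$ deployments.
\item Let the odd layers have at most $w$ states and let the even layers be arbitrarily large. Every class is then a sunflower, with $\Gamma$ and $C$ polynomial in $w$, $|\cA|$ and $H$. So for each such class, $n_K$ equals $T^{1/K}$ up to polynomial factors.
\end{itemize}

\subsubsection{Theorems~\ref{thm:lower} and~\ref{thm:upper}: Technical Overview}

For the lower bound, we hide a combination lock on a random branch of an optimal tree. A deployment of $n$ episodes then has at most $nH+1$ possible outcomes.

For the upper bound, we use the tree number as a potential. The \emph{guesser} maintains the set of policies that are consistent with the current episode, and plays each action in proportion to the tree number that would remain. It follows any trajectory of any policy with probability at least $1/T$. This settles the case $K=1$ by importance sampling.

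The reason that more deployments help is that tree numbers are \emph{fractionally subadditive}. Suppose that the guesser visits a state with probability $p$. Subadditivity shows that the policies which visit that state with probability at least $\theta$ have remaining tree number at most $pT/\theta$. Thus, wherever about $\lambda=T^{1/K}$ episodes fail to provide data, the potential has dropped by a factor of about $\lambda$. If the next deployment could restart the guesser at this frontier, then $K$ deployments would use up the potential.

The difficulty is that the frontier may consist of states that never occur twice. The learner has to reproduce the approach to the frontier, and it has to do so at a cost that is independent of $\lambda$. Otherwise the costs of the rounds multiply, and we are back at $T$. We therefore cut the trajectories of each policy at the states that it visits often. There are few such states, and each can be reached again. The pieces between the cuts consist of rare states, and we show that a small set of Markov policies, a \emph{core}, reproduces most of them. The right core depends on the MDP. The learner finds it without new deployments, by splicing the episodes it already has into simulated episodes of every policy.

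Restarting at frequently visited states, with importance sampling from a core in between, is the idea of the POPLER algorithm~\cite{JLR23}. What we add is the potential argument, which lets a single deployment pass through many such states before any of them is known.

\subsection{Deployments Without Memory}

Call a deployed policy \emph{memoryless} if it draws a deterministic Markov policy at the start of the episode and follows it. This includes all stochastic Markov policies. Let $n_K^{\ml}$ be the sample complexity when all deployed policies are memoryless.

The relevant object is now a version of the contradiction graph that Alon, Moran, Schefler and Yehudayoff~\cite{AMSY24} introduced to study private learning. Its vertices are the trajectories consistent with members of $\Pi$. Two trajectories are adjacent if they prescribe different actions at a common state. Let $\omega^\star(\Pi)$ be the fractional clique number of this graph.

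\begin{theorem}[Memoryless Deployments]\label{thm:memory}
Let $\eps<1/4$ and $\delta\le1/4$.
\begin{enumerate}
\item If $\Pi$ has failure states, then
$\omega^\star(\Pi)/2\le n_1^{\ml}(\Pi;\eps,\delta)\le O\bigl(\omega^\star(\Pi)\,\eps^{-2}\log(2|\Pi|/\delta)\bigr)$.
\item Whenever $K$ divides $H$, there is a class with two actions for which
\[ n_1=O\bigl((H+1)^{2K+1}\eps^{-2}\log(2/\delta)\bigr)\qquad\text{and}\qquad n_K^{\ml}\ge\tfrac14\,(4/3)^{H/K}. \]
\end{enumerate}
\end{theorem}

\section{Preliminaries}\label{sec:prelim}

\subsection{Reinforcement Learning}

\paragraph{MDPs.}
We use the model of~\cite{JLR23}. The state space $\cS$ is a disjoint union of finite layers $\cS_1,\dots,\cS_H$, and the action set $\cA$ is finite. For convenience we add a start state $s_0$ in layer $0$, with a single action $a_0$, and a terminal state $s_{H+1}$. An MDP specifies a distribution $P(\cdot\mid s,a)$ on the next layer for each pair $(s,a)$, including $(s_0,a_0)$. Given the states and actions of an episode, its rewards are independent, and the law of each depends only on the current pair. The total reward lies in $[0,1]$.

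The value $J(\pi)$ is the expected total reward of $\pi$. We write $\Pr^\pi$ for the law of its trajectory, and $d^\pi(s)$ and $d^\pi(s,a)$ for its visitation probabilities.

\paragraph{Deployments.}
A \emph{logger} is a randomized policy that may depend on the history of the current episode. In each of $K$ rounds, the learner fixes a list of loggers based on the earlier rounds, and observes one episode of each. It then outputs a policy $\hat\pi$. The learner knows $\cS$, $\cA$ and $\Pi\subseteq\cA^{\cS}$, but not the MDP. The number $n_K(\Pi;\eps,\delta)$ is the least total number of episodes that guarantees $J(\hat\pi)\ge\max_{\pi\in\Pi}J(\pi)-\eps$ with probability $1-\delta$ in every MDP. Our algorithm uses one logger per round.

\paragraph{Paths and Exposure.}
A \emph{path} is a sequence $\sigma=(s_i,a_i,\dots,s_j,a_j)$ through consecutive layers, with $0\le i\le j\le H$. A deterministic Markov policy $\pi$ is \emph{consistent} with $\sigma$ if $\pi(s_t)=a_t$ for all $t$. For $V\subseteq\Pi$, let $V[\sigma]$ be the set of members of $V$ consistent with $\sigma$. A set of policies \emph{covers} $\sigma$ if one of its members is consistent with $\sigma$. For a state $s_{j+1}$ in the next layer, put
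\[ P(\sigma,s_{j+1})=\prod_{t=i}^{j}P(s_{t+1}\mid s_t,a_t). \]

Let $Q$ be a logger that ignores rewards. Run it in the MDP until layer $i$, and from then on show it the states of $\sigma$. The \emph{exposure} $\rho_Q(\sigma)$ is the probability that it arrives at $s_i$ and plays $a_i,\dots,a_j$. A real episode of $Q$ therefore contains $\sigma$ followed by $s$ with probability $\rho_Q(\sigma)P(\sigma,s)$.

\subsection{Spanning Capacity and Cores}

The \emph{spanning capacity} $C$ is the largest number of state-action pairs in one layer that policies of $\Pi$ visit in one deterministic MDP. The set $\cA_\Pi(s)=\{\pi(s):\pi\in\Pi\}$ has at most $C$ elements, because an MDP can send every policy to $s$.

\begin{lemma}[\cite{JLR23}]\label{lem:cover}
In every MDP and every layer $h$, $\sum_{(s,a)\in\cS_h\times\cA}\max_{\pi\in\Pi}d^\pi(s,a)\le C$. In particular, at most $CH/\theta$ states of $\cS$ satisfy $\max_{\pi\in\Pi} d^\pi(s)\ge\theta$.
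\end{lemma}
\begin{proof}
Draw the outcome of every transition in advance. This gives a random deterministic MDP, and $\max_\pi d^\pi(s,a)$ is at most the probability that some policy of $\Pi$ visits $(s,a)$ in it. Now sum over the layer.
\end{proof}

\begin{definition}[Cores]\label{def:core}
The class $\Pi$ \emph{has $(\Gamma,\eta)$-cores} if for every nonempty $U\subseteq\Pi$ there are a set $G_U$ of at most $\Gamma$ deterministic Markov policies, and sets $F_{U,\pi}$ of at most $\Gamma$ states for $\pi\in U$, such that the following holds. In every MDP, at least half of the policies $\pi\in U$ satisfy
\[ \Pr\nolimits^\pi\bigl[\,G_U\text{ covers every subpath whose non-initial states avoid }F_{U,\pi}\,\bigr]\ \ge\ 1-\eta . \]
\end{definition}

Following~\cite{JLR23}, we call $\Pi$ a \emph{$\Gamma$-sunflower} if there are one set $G$ of at most $\Gamma$ deterministic Markov policies and sets $F_\pi$ of at most $\Gamma$ states, such that $G$ covers every path that is consistent with $\pi$ and whose non-initial states avoid $F_\pi$. A $\Gamma$-sunflower clearly has $(\Gamma,0)$-cores.

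\subsection{The Tree Number: Basic Facts}

For $V\subseteq\Pi$ define
\[ T_{H+1}(V)=\one[V\ne\emptyset],\qquad T_h(V)=\max_{s\in\cS_h}\sum_{a\in\cA}T_{h+1}(V[s,a]). \]
Then $T=T_1(\Pi)$. If a path $\sigma$ ends in layer $j$, we abbreviate $T(V;\sigma)=T_{j+1}(V[\sigma])$. The tree number is a layered form of the tree growth function of online learning~\cite{BPS09,Bha21}.

\begin{lemma}[Fractional Subadditivity]\label{lem:subadd}
Let $\theta,c_i\ge0$. If $\theta\,\one_V\le\sum_ic_i\one_{V_i}$ as functions on $\Pi$, then $\theta\, T_h(V)\le\sum_ic_iT_h(V_i)$ for every $h$.
\end{lemma}
\begin{proof}
We use downward induction on $h$. For $h=H+1$ and $V\neq\emptyset$, evaluate the assumption at a member of $V$. For $h\le H$, let $s$ attain the maximum for $V$. The assumption remains true when all sets are restricted to the policies that play $a$ at $s$. Hence
\[ \theta\,T_h(V)=\sum_a\theta\,T_{h+1}(V[s,a])\le\sum_ic_i\sum_aT_{h+1}(V_i[s,a])\le\sum_ic_iT_h(V_i).\qedhere \]
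\end{proof}

In particular, $T_h$ is monotone in $V$, and
\begin{equation}\label{eq:anystate}
T_{h+1}(V)\le\sum_aT_{h+1}(V[s,a])\le T_h(V)\qquad\text{for every }s\in\cS_h .
\end{equation}
Since $|\Pi|\ge2$ and $|\cA_\Pi(s)|\le C$, we get $2\le T\le C^H$.

The next lemma is the deterministic case of contextual normalized maximum likelihood~\cite{LAR24}.

\begin{lemma}[The Guesser]\label{lem:guess}
For every nonempty $V$ and every layer $h$ there is a randomized rule, started in layer $h$, with the following property. When shown the states of any path $\sigma$ that starts in layer $h$, it plays the actions of $\sigma$ with probability at least $T(V;\sigma)/T_h(V)$.
\end{lemma}
\begin{proof}
Let $W$ be the set of members of $V$ consistent with the actions played so far. If $W\ne\emptyset$, then at $s\in\cS_t$ play each $a$ with probability at least $T_{t+1}(W[s,a])/T_t(W)$. These ratios sum to at most one, and their product along $\sigma$ telescopes.
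\end{proof}

\section{Deployments and Tree Numbers}\label{sec:deploy}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
At a failure state the first inequality in \eqref{eq:anystate} is an equality. So there is a tree that avoids the failure states and has $T$ branches followed by members of $\Pi$. For each such branch $\tau=(s_1,a_1,\dots,s_H,a_H)$, define a deterministic MDP, the \emph{lock} of $\tau$. It starts at $s_1$. For $h<H$, the pair $(s_h,a_h)$ leads to $s_{h+1}$, and every other pair in layer $h$ leads to $\bot_{h+1}$. The pair $(s_H,a_H)$ earns reward $1$, and all other rewards are $0$. The best policy of $\Pi$ has value $1$.

Consider a learner with $n$ episodes, and fix its coins, including those of its loggers. Each logger then determines a branch of the tree, namely the one it follows when it is always shown the state of the current node. Its episode in the lock of $\tau$ is determined by the longest common prefix of this branch and $\tau$. Within one round, the longest of these prefixes determines all the others. It is a prefix of one of at most $n$ branches, so the round has at most $nH+1$ outcomes. Hence the learner has at most $(nH+1)^K$ possible outputs.

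The values of any one policy in the $T$ locks are the probabilities of distinct branches, so they sum to at most $1$. As $\eps<1/2$, each output succeeds in at most one lock. Averaging over a uniformly random lock and over the coins gives $1-\delta\le(nH+1)^K/T$.
\end{proof}

\subsection{Replaying Logged Episodes}

We next show how to simulate a policy from the episodes of a logger. The simulation only needs each piece of a trajectory to have noticeable exposure. The trajectory as a whole may have negligible exposure. The weights are those of the balance heuristic for multiple importance sampling~\cite{VG95}; for other ways to replay logged data, see~\cite{MLBP16}.

A \emph{cutting rule} reads a trajectory and, on arrival at each state $s_h$ with $h\ge1$, says ``continue'', ``cut'' or ``stop''. It stops at $s_{H+1}$ at the latest. If it first stops at $s_h$, then $(s_0,a_0,\dots,s_h)$ is the \emph{stopped trajectory}. The cuts divide $(s_0,a_0,\dots,s_{h-1},a_{h-1})$ into paths, called \emph{pieces}, each of which starts at $s_0$ or at a cut. The stopped trajectory is \emph{$N$-visible} to $Q$ if every piece $\sigma$ has $\rho_Q(\sigma)\ge1/N$.

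\begin{lemma}[Replay]\label{lem:replay}
Let $Q$ be a known logger that ignores rewards, let $N\ge1$ and $\gamma,\beta\in(0,1)$, and fix a cutting rule for each $\pi\in\Pi$. Then $O(NH^3\gamma^{-4}\log(2|\Pi|/\beta))$ episodes of $Q$ suffice for either of the following tasks, with failure probability at most $\beta$.
\begin{enumerate}
\item For each $\pi$, let $f_\pi$ be a known function whose domain consists only of $N$-visible stopped trajectories of $\pi$. Estimate $\Pr^\pi[f_\pi\text{ is defined and equals }z]$ to within $\gamma$, for all $\pi$ and $z$.
\item Suppose that the rules stop only at $s_{H+1}$. Estimate $J(\pi)$, for all $\pi$, to within
\[ \gamma+\Pr\nolimits^\pi[\text{the trajectory is not $N$-visible}]. \]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\pi$. We build a simulated trajectory one piece at a time, using $M$ fresh episodes for each piece. The simulation may abort.

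\emph{One piece.} Suppose that the prefix built so far ends at a state $u$ in layer $i$, which is $s_0$ or a cut. Let $\Omega$ be the set of pairs $(\sigma,s)$ such that $\sigma$ starts at $u$, is consistent with $\pi$, and is followed by the state $s$ at which the rule next cuts or stops. Under $\pi$, the pair $(\sigma,s)$ comes next with probability $P(\sigma,s)$, and these probabilities sum to $1$ over $\Omega$.

Reveal the $M$ episodes up to their arrival in layer $i$. If episode $e$ is not at $u$, let $q_e(\sigma)=0$. Otherwise let $q_e(\sigma)$ be the probability that $Q$, given the history of $e$, plays the actions of $\sigma$ when shown its states. The learner can compute $\hat\rho(\sigma)=\frac1M\sum_eq_e(\sigma)$. This is an average of independent $[0,1]$-valued variables with mean $\rho_Q(\sigma)$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\rho_Q(\sigma)\ge 1/N\quad\Longrightarrow\quad\Pr\bigl[\hat\rho(\sigma)<1/(2N)\bigr]\le 4N/M .
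\end{equation}

Now reveal the rest of the episodes. If $e$ continues from $u$ with some $(\sigma,s)\in\Omega$ and $\hat\rho(\sigma)\ge1/(2N)$, let $w_e=1/\hat\rho(\sigma)$. Otherwise let $w_e=0$. Put $W=\sum_ew_e$. Append the piece of episode $e$, together with the state that follows it, with probability $w_e/\max\{M,W\}$. Abort with the remaining probability.

Condition on the histories up to layer $i$. The $w_e$ are then independent, and for $(\sigma,s)\in\Omega$,
\[ \E\Bigl[\frac1M\sum_ew_e\,\one[e\text{ continues with }(\sigma,s)]\Bigr]=P(\sigma,s)\,\one\bigl[\hat\rho(\sigma)\ge1/(2N)\bigr]. \]
So $(\sigma,s)$ is appended with probability at most $P(\sigma,s)$. Also $\E[W/M]\le1$, and $w_e\le 2N$ gives $\mathrm{Var}(W/M)\le2N/M$. Dividing by $\max\{M,W\}$ rather than by $M$ therefore loses a total probability of $\E(W/M-1)_+\le\sqrt{2N/M}$. Together with \eqref{eq:cheb}, the shortfall from $P(\sigma,s)$, summed over the pairs with $\rho_Q(\sigma)\ge 1/N$, is at most
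\[ \xi=4N/M+\sqrt{2N/M}. \]

\emph{One trajectory.} A stopped trajectory has at most $H+1$ pieces. Let $p_1,p_2,\dots$ be their conditional probabilities under $\pi$, and let $\tilde p_j\le p_j$ be those in the simulation. Then
\[ 0\le\prod_jp_j-\prod_j\tilde p_j\le\sum_j(p_j-\tilde p_j)\prod_{l\ne j}p_l . \]
For each fixed $j$, the $j$th term sums to at most $\xi$ over the $N$-visible stopped trajectories. Choose $M=O(NH^2/\gamma^2)$ so that $(H+1)\xi\le\gamma/2$. The simulated law is then pointwise at most the true law, and it falls short by at most $\gamma/2$ in total on the $N$-visible trajectories.

\emph{Estimation.} Repeat the simulation $O(\gamma^{-2}\log(2|\Pi|/\beta))$ times on fresh episodes. The same episodes serve all $\pi$, and we take a union bound over $\Pi$. For the first task, the Dvoretzky--Kiefer--Wolfowitz inequality, applied with any ordering of the values, shows that all empirical frequencies of $f_\pi$ are within $\gamma/2$ of their means.

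For the second task, add up the rewards recorded along the chosen pieces, and count an abort as $0$. Neither $Q$ nor the selection looks at rewards. So, given the simulated trajectory, this sum has the same law as the total reward of a real episode with that trajectory. Its mean differs from $J(\pi)$ by at most $\gamma/2+\Pr^\pi[\text{not $N$-visible}]$, and Hoeffding's inequality applies.
\end{proof}

\subsection{The Upper Bound}

The following theorem proves the second item of Theorem~\ref{thm:upper}. Together with Theorem~\ref{thm:cores}, it also proves the first.

\begin{theorem}\label{thm:alg}
If $\Pi$ has $(\Gamma,\eps/(8H))$-cores, then $K$ deployments and
\[ T^{1/K}\cdot\poly(\Gamma,C,H,1/\eps)\cdot\log^3(2|\Pi|/\delta) \]
episodes suffice to estimate the values of all policies in $\Pi$ to within $\eps/2$, with probability $1-\delta$.
\end{theorem}

Since $T^{1/H}\le C$, we may assume that $K\le H$. Set
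\[ \lambda=T^{1/K},\qquad \Phi_k=\lambda^{K-k},\qquad \eta=\frac{\eps}{8H},\qquad\theta=\frac{\eta}{3K\Gamma},\qquad L=1+\lfloor\log_2|\Pi|\rfloor, \]
\[ Z=\frac{KCH(H+1)L\Gamma}{\theta^2},\qquad N=\frac{Z\lambda}{\theta}. \]
After each deployment $k<K$, the learner will compute a set $V_{k,s}\subseteq\Pi$ for every $s\in\cS$, and a nonempty set $G_k$ of Markov policies. Sets $V_{k,s}$ that are not yet computed are treated as empty, and $G_0$ consists of one arbitrary policy. A pair $(s,V_{k,s})$ with $V_{k,s}\neq\emptyset$ is an \emph{anchor of phase $k$}. The pair $(s_0,\Pi)$ is the anchor of phase $0$.

\paragraph{Parsing a Trajectory.}
These sets tell us where to cut the trajectories of each policy.

\begin{tcolorbox}[colframe=gray!80!black,title=Parsing a trajectory consistent with $\pi$]
Start with the anchor $(s_0,\Pi)$ and with $k=1$. On arrival at $s_h$, for $h=1,\dots,H+1$:
\begin{enumerate}
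\item Let $(u,V)$ be the current anchor and let $\sigma$ be the path from $u$ through $(s_{h-1},a_{h-1})$. Put $\Psi_h=T(V;\sigma)$.
\item While $k<K$ and $\Psi_h\le\Phi_k$, increase $k$ by one. The resulting value is the \emph{phase} $\kappa_h$.
\item If $k<K$ and $\pi\in V_{k,s_h}$, cut at $s_h$ and make $(s_h,V_{k,s_h})$ the current anchor.
\end{enumerate}
\end{tcolorbox}

The policy $\pi$ always belongs to the set of the current anchor. Hence $\Psi_h\ge1$ for all $h$, and $\Psi_{H+1}=1$ forces $\kappa_{H+1}=K$. For $0\le k<K$, let $t_k$ be the first $h$ with $\kappa_h>k$. Thus $t_0=1$, and $t_k\ge2$ for $k\ge1$ because $\Psi_1=T>\Phi_1$. For $1\le k\le K$, the second step of the parsing gives
\begin{equation}\label{eq:phase}
\Psi_{t_{k-1}}\le\Phi_{k-1},\qquad\text{and}\qquad\Psi_h\ge\Phi_k\ \text{ whenever }\kappa_h=k .
\end{equation}
(The boundary cases use $\Phi_0=T$ and $\Phi_K=1$.)

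The \emph{$k$-pieces} are the pieces into which the cuts divide $(s_0,a_0,\dots,s_{t_k-1},a_{t_k-1})$. Let $\cE_k$ be the event that, for every $j\le k$, the set $G_j$ covers all $j$-pieces. The event $\cE_0$ always holds. Since $\pi$ is deterministic, the time $t_k$, the $k$-pieces and the event $\cE_k$ are all known on arrival at $s_{t_k-1}$. They do not depend on the sets of phases later than $k$.

For $s\in\cS_h$, put
\[ p_k^\pi(s)=\Pr\nolimits^\pi[\,\cE_{k-1},\ \kappa_h=k,\ s_h=s\,]. \]
Among the sets of phase $k$, this depends only on those in layers before $h$. For $1\le k<K$ we will ensure the following.
\begin{itemize}
\item[$(A_k)$] If $\pi\in V_{k,s}$ then $p_k^\pi(s)\ge\theta$, and if $\pi\notin V_{k,s}$ then $p^\pi_k(s)\le3\theta$.
\item[$(B_k)$] $|G_k|\le L\Gamma$, and $\Pr^\pi[\cE_{k-1}\setminus\cE_k]\le4\eta$ for every $\pi\in\Pi$.
\end{itemize}

\paragraph{The Deployed Policies.}
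Deployment $k$ runs the following logger, which depends only on the earlier deployments.

\begin{tcolorbox}[colframe=gray!80!black,title=The logger $Q_k$]
Choose, uniformly and independently, an anchor $(u,V)$ of phase less than $k$, a policy $g\in G_{k-1}$ and a layer $j\in\{0,\dots,H\}$.
\begin{enumerate}
\item Follow a fixed member of $V$ until the layer of $u$.
\item If the state is $u$, follow $g$ from $u$ through layer $j$. Call this path $\sigma'$.
\item From layer $j+1$ on, run the guesser for $V[\sigma']$.
\end{enumerate}
If $u$ is missed, if $j$ precedes the layer of $u$, or if $V[\sigma']=\emptyset$, finish with a fixed policy.
\end{tcolorbox}

Assume $(A_j)$ and $(B_j)$ for all $j<k$. The first step then reaches $u$ with probability at least $\theta$, and by Lemma~\ref{lem:cover} there are at most $KCH/\theta$ anchors to choose from. Let $(u,V)$ be one of them. Let $\sigma'$ be a path from $u$ that is covered by $G_{k-1}$ and has $V[\sigma']\ne\emptyset$, and let $\sigma$ equal or extend $\sigma'$. By Lemma~\ref{lem:guess} and the choice of $Z$,
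\begin{equation}\label{eq:logger}
\Pr\bigl[Q_k\text{ chooses }(u,V)\text{, reaches $u$, and follows $\sigma$ when shown its states}\bigr]\ \ge\ \frac1Z\cdot\frac{T(V;\sigma)}{T(V;\sigma')}.
\end{equation}

The next lemma is the heart of the proof. It says that $Q_k$ exposes all of phase $k$, including the pieces that start at anchors which were unknown when $Q_k$ was deployed.

\begin{lemma}\label{lem:key}
Let $1\le k\le K$ and $1\le h\le H+1$. Assume $(A_j)$ and $(B_j)$ for all $j<k$. If $k<K$, assume also $(A_k)$ for the states in layers before $h$. Take a trajectory of $\pi\in\Pi$ that lies in $\cE_{k-1}$ and has $\kappa_h\le k$. If it is cut as in the parsing and stopped at $s_h$, then it is $N$-visible to $Q_k$.
\end{lemma}

\begin{proof}
Write $\rho=\rho_{Q_k}$. Let $\sigma$ be a piece that starts in layer $i$ and is followed by $s_{h'}$, so that $i<h'\le h$.

\emph{Case 1: $h'\le t_{k-1}$.} Then $\sigma$ is an initial part of a $(k-1)$-piece. So it is covered by $G_{k-1}$, and its anchor has phase less than $k$. Inequality \eqref{eq:logger} with $\sigma'=\sigma$ gives $\rho(\sigma)\ge1/Z$.

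\emph{Case 2: $i<t_{k-1}<h'$.} Then $\sigma$ extends the last $(k-1)$-piece $\sigma'$, which is covered by $G_{k-1}$. Let $(u,V)$ be their common anchor. Since $\kappa_{h'}=k$, \eqref{eq:phase} gives $T(V;\sigma')\le\Phi_{k-1}$ and $T(V;\sigma)\ge\Phi_k$. Hence $\rho(\sigma)\ge1/(Z\lambda)$ by \eqref{eq:logger}.

\emph{Case 3: $i\ge t_{k-1}$.} Then $k<K$ and the anchor of $\sigma$ is $(v,V_{k,v})$, where $v=s_i$. Again $\kappa_{h'}=k$, so $T(V_{k,v};\sigma)\ge\Phi_k$.

Let $\cR$ be the set of triples $(u,V,\alpha)$ with the following properties: $(u,V)$ is an anchor of phase less than $k$; $\alpha$ is a path from $u$ through layer $i-1$; and some initial part $\sigma'$ of $\alpha$ is covered by $G_{k-1}$ and satisfies $1\le T(V;\sigma')\le\Phi_{k-1}$.

Consider any $\pi'\in V_{k,v}$ and any trajectory counted in $p_k^{\pi'}(v)$. Let $(u,V)$ be the anchor of its last $(k-1)$-piece, and let $\alpha$ be its subpath from $u$ through layer $i-1$. Then $\pi'\in V[\alpha]$, and $(u,V,\alpha)\in\cR$ by $\cE_{k-1}$ and \eqref{eq:phase}. The trajectory of $\pi'$ contains a given $\alpha$ followed by $v$ with probability at most $P(\alpha,v)$. Since $p_k^{\pi'}(v)\ge\theta$, we obtain
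\[ \theta\,\one_{V_{k,v}}\ \le\sum_{(u,V,\alpha)\in\cR}P(\alpha,v)\,\one_{V[\alpha]}. \]
Restrict both sides to the policies consistent with $\sigma$, and apply Lemma~\ref{lem:subadd}:
\[ \theta\,T(V_{k,v};\sigma)\ \le\sum_{(u,V,\alpha)\in\cR}P(\alpha,v)\,T(V;\alpha\sigma). \]
On the other hand, the events ``$Q_k$ chooses $(u,V)$ and travels from $u$ to $v$ along $\alpha$'' are disjoint for distinct triples. Applying \eqref{eq:logger} to each path $\alpha\sigma$ therefore gives
\[ \rho(\sigma)\ \ge\sum_{(u,V,\alpha)\in\cR}P(\alpha,v)\,\frac{T(V;\alpha\sigma)}{Z\,\Phi_{k-1}}\ \ge\ \frac{\theta\,\Phi_k}{Z\,\Phi_{k-1}}\ =\ \frac1N.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
In deployment $k$, collect $H+L$ batches of episodes of $Q_k$. Each batch is large enough for Lemma~\ref{lem:replay} with $\gamma=\theta$ and $\beta=\delta/(K(H+L))$. Every application of that lemma below uses a new batch, which is independent of everything computed before it. Given that the earlier applications succeeded, each one fails with probability at most $\beta$. So all succeed with probability at least $1-\delta$, and we assume that they do. The total number of episodes is
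\[ K(H+L)\cdot O\bigl(NH^3\theta^{-4}\log(2|\Pi|/\beta)\bigr), \]
which is within the stated bound because $N=\lambda L\cdot\poly(\Gamma,C,H,1/\eps)$.

We establish $(A_k)$ and $(B_k)$ for $k<K$ by induction on $k$.

\emph{Step 1: the anchors.} Process the layers $h=1,\dots,H$ in order. For each $\pi$, cut as in the parsing and stop at $s_h$. Let $f_\pi=s_h$ if $\kappa_h=k$ and $\cE_{k-1}$ holds, and leave $f_\pi$ undefined otherwise. By Lemma~\ref{lem:key}, $f_\pi$ is defined only on $N$-visible trajectories. So Lemma~\ref{lem:replay} estimates $p_k^\pi(s)$ to within $\theta$, for all $\pi$ and all $s\in\cS_h$. Put $\pi$ in $V_{k,s}$ if its estimate is at least $2\theta$. This gives $(A_k)$ in layer $h$.

\emph{Step 2: the core.} Let $U_1=\Pi$. As long as $U_i\ne\emptyset$, consider
\[ b_i^\pi=\Pr\nolimits^\pi[\,\cE_{k-1}\text{ holds and some $k$-piece is not covered by }G_{U_i}\,]. \]
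This event is known on arrival at $s_{t_k-1}$, where the phase is at most $k$. Stopping there, Lemmas~\ref{lem:key} and~\ref{lem:replay} estimate every $b_i^\pi$ to within $\theta\le\eta$. Let $U_{i+1}$ consist of the members of $U_i$ whose estimate exceeds $3\eta$.

We claim that $|U_{i+1}|\le|U_i|/2$. Let $\pi\in U_i$ satisfy the inequality in Definition~\ref{def:core}. Outside an event of probability $\eta$, a $k$-piece that is not covered by $G_{U_i}$ has a non-initial state $s\in F_{U_i,\pi}$. The parsing visited $s$ in some phase $j\le k$ and did not cut there, so $\pi\notin V_{j,s}$. Since $\cE_{k-1}\subseteq\cE_{j-1}$, property $(A_j)$ shows that each pair $(j,s)$ contributes at most $3\theta$ to $b_i^\pi$. Thus
\[ b_i^\pi\le\eta+3\theta K\Gamma=2\eta, \]
and so $\pi\notin U_{i+1}$. This proves the claim.

The process therefore ends after at most $L$ stages. Let $G_k=\bigcup_iG_{U_i}$. Every $\pi$ leaves at some stage $i$, and then $b_i^\pi\le4\eta$. This gives $(B_k)$.

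\emph{Step 3: the values.} By Lemma~\ref{lem:key} with $k=K$ and $h=H+1$, every full trajectory in $\cE_{K-1}$ is $N$-visible to $Q_K$. By $(B_1),\dots,(B_{K-1})$, the event $\cE_{K-1}$ fails with probability at most $4(K-1)\eta$ under each $\pi$. The second part of Lemma~\ref{lem:replay} thus estimates every $J(\pi)$ to within $\theta+4(K-1)\eta\le\eps/2$. The learner outputs the policy with the largest estimate.
\end{proof}

\section{Spanning Capacity and Cores}\label{sec:cores}

In this section we show that every class has small cores. Taking $\eta=\eps/(8H)$ in the next theorem and applying Theorem~\ref{thm:alg} completes the proof of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:cores}
Let $\eta\in(0,1)$ and $X=16CH/\eta$. Every class of spanning capacity $C$ has $(\Gamma,\eta)$-cores with $\Gamma\le X^{O(1+\log C/\log\log X)}$.
\end{theorem}

The idea is to split the class repeatedly into parts that each keep a noticeable share of it. Too many splits would create a large tree, and once no split is available, the popular actions describe most policies. Balanced splits are used in a similar way in~\cite{AMSY24} to bound cliques by the Littlestone dimension. Here the tree must also respect the layers and use distinct states, so we need a different potential.

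Call a layer \emph{narrow} if it has fewer than $C$ states. A \emph{block} is a maximal interval $[h_1,h_2]$ of layers that are not narrow. Within a block, define $\varphi_{h_2+1}(V)=\one[V\neq\emptyset]$ and
\[ \varphi_h(V)=\max\Bigl\{\varphi_{h+1}(V),\ \text{the $C$th largest of the numbers }\sum_a\varphi_{h+1}(V[s,a]),\ s\in\cS_h\Bigr\}. \]
The potential $\varphi_h(V)$ is monotone in $V$ and nonincreasing in $h$. It is $0$ for $V=\emptyset$ and at least $1$ otherwise. Call $s\in\cS_h$ \emph{exceptional for $V$} if $\sum_a\varphi_{h+1}(V[s,a])>\varphi_h(V)$. Each layer has fewer than $C$ such states.

\begin{lemma}\label{lem:phi}
In every block, $\varphi_{h_1}(\Pi)\le C$.
\end{lemma}
\begin{proof}
We build a deterministic MDP layer by layer, together with partitions $\cP_h$ of $\Pi$. We maintain that policies in different parts of $\cP_h$ visit different state-action pairs in layer $h-1$, and that $\sum_{V\in\cP_h}\varphi_h(V)\ge\varphi_{h_1}(\Pi)$. The first condition implies $|\cP_h|\le C$, and it lets us send each part to a state of our choice in $\cS_h$. Start with $\cP_{h_1}=\{\Pi\}$ and arbitrary earlier transitions.

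Say that $s\in\cS_h$ suits $V$ if $\varphi_{h+1}(V)=\varphi_h(V)$ or $\sum_a\varphi_{h+1}(V[s,a])\ge\varphi_h(V)$. At least $C$ states suit each part, so we can send the parts to distinct states that suit them. If $\varphi_{h+1}(V)=\varphi_h(V)$, keep $V$ as a part. Otherwise replace it by the nonempty sets $V[s,a]$, where $s$ is its state. Both conditions are preserved. At the end, $\varphi_{h_1}(\Pi)\le|\cP_{h_2+1}|\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cores}]
Fix a nonempty $U\subseteq\Pi$, and set
\[ b=\lceil\sqrt{\ln X}\,\rceil,\qquad r=\lfloor\log_bC\rfloor,\qquad\mu=\frac{\eta}{2C^2H(r+1)} . \]
Then $b\ge2$, $r=O(\log C/\log\log X)$, and both $b^b$ and $1/\mu$ are $X^{O(1)}$.

In each block we give every $\pi\in U$ a \emph{template}. A template marks fewer than $C$ states in each layer, and assigns a list of actions to each unmarked state. The templates are produced by calling \textsc{Sort}$(U,h_1)$.

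\begin{tcolorbox}[colframe=gray!80!black,title={\textsc{Sort}$(W,h_0)$}]
Let $R=\varphi_{h_0}(W)$. Maintain disjoint nonempty \emph{groups}, starting with the single group $W$. For $h=h_0,\dots,h_2$, do the following for each group $V$.
\begin{enumerate}
\item While some pair $(s,a)$ in layer $h$ has $|V[s,a]|\ge\mu|W|$ and $\varphi_{h+1}(V[s,a])\le R/b$, remove $W'=V[s,a]$ from $V$. In layer $h$, the members of $W'$ get no marks, and get the full list $\cA_\Pi(s')$ at every state $s'$. Call \textsc{Sort}$(W',h+1)$.
\item Discard $V$ if it is now empty. Otherwise, for its members, mark the states of layer $h$ that are exceptional for $V$. Give each other state $s$ the list $\{a:|V[s,a]|\ge\mu|W|\}$.
\item If some unmarked state has at least two listed actions, choose one such state $s$ and replace $V$ by the nonempty sets $V[s,a]$ for the next layer.
\end{enumerate}
\end{tcolorbox}

\emph{There are few templates.} Within a call, the sum of the potentials of the groups never increases, because step 3 splits only at a non-exceptional state. By Lemma~\ref{lem:phi}, a call therefore has at most $R\le C$ groups in any layer. It makes at most $1/\mu$ recursive calls, each with potential between $1$ and $R/b$. So the recursion has at most $r+1$ levels. Policies that finish in the same group of the same call have the same template. Hence the block has at most $C(r+1)\mu^{-r}$ templates.

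\emph{The lists are short.} The \emph{width} of a template in a layer is the length of its longest list there, or $1$ if that is larger. After step 1, every action listed in step 2 has $\varphi_{h+1}(V[s,a])>R/b$. At an unmarked state these numbers sum to at most $\varphi_h(V)\le R$, so the list has fewer than $b$ actions.

If step 2 produces width larger than $1$, then step 3 splits the group. Each new group excludes at least one listed action, so its potential is less than $\varphi_h(V)-R/b$. This can happen to a given policy fewer than $b$ times in one call. A policy gets full lists, which have width at most $C$, at most once per call. So the product of the widths of a template is at most $(Cb^b)^{r+1}$.

\emph{The lists are usually right.} Say that $\pi$ \emph{misses} at $s$ if, in its template, $s$ is unmarked and $\pi(s)$ is not listed. Fix a pair $(s,a)$. Each group handled in step 2 has fewer than $\mu|W|$ members that play $a$ at $s$ and miss there. A call has at most $C$ groups in the layer of $s$, and calls on the same level of the recursion have disjoint sets $W$. So at most $\mu C(r+1)|U|$ policies play $a$ at $s$ and miss there. Summing over the pairs of all blocks and using Lemma~\ref{lem:cover}, in every MDP,
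\[ \sum_{\pi\in U}\Pr\nolimits^\pi[\pi\text{ misses at a visited state}]\ \le\ \mu C(r+1)|U|\cdot CH\ =\ \frac{\eta|U|}2 . \]
By Markov's inequality, at least half of the policies in $U$ miss with probability at most $\eta$.

\emph{The core.} Let $F_{U,\pi}$ consist of all states in narrow layers and all states marked in the templates of $\pi$. Then $|F_{U,\pi}|\le CH$. Fix an order on every list and on every set $\cA_\Pi(s)$. For each $i\le C$, put in $G_U$ the policy that plays the $i$th action of $\cA_\Pi(s)$ at every state $s$. In addition, consider every choice of
\begin{itemize}
\item a block, one of its templates, and an index $i_h$ not exceeding the width for each layer $h$ of the block; and
\item a layer $h^*\in\{0,\dots,H\}$ and an index $i\le C$.
\end{itemize}
For each such choice, put in $G_U$ a policy that plays the $i$th action of $\cA_\Pi(s)$ in layer $h^*$, and the $i_h$th listed action in every other layer $h$ of the block. Wherever these instructions specify no action, the policy acts arbitrarily. Then
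\[ |G_U|\le C+H\cdot C(r+1)\mu^{-r}\cdot(Cb^b)^{r+1}\cdot(H+1)C=X^{O(1+r)} . \]

Finally, take a trajectory of $\pi$ without misses, and a subpath whose non-initial states avoid $F_{U,\pi}$. If the subpath has only one state, then one of the first $C$ policies covers it. Otherwise its non-initial states lie in one block, are unmarked, and carry listed actions. It is then covered by a policy of the second kind, with $h^*$ equal to its first layer.
\end{proof}

\section{Future Work and Open Questions}\label{sec:future}

\paragraph{The Factor $B$.}
Our bounds determine the dependence on $K$, but they leave a gap of about $BH$. For a particular class, $B$ may be much larger than the cost of learning with unlimited adaptivity.
\begin{question}
Can $B$ be replaced by a polynomial in $H$, $1/\eps$, $\log(|\Pi|/\delta)$ and the fully adaptive sample complexity of $\Pi$ at accuracy $\poly(\eps/H)$?
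\end{question}

\paragraph{Several Memoryless Deployments.}
Theorem~\ref{thm:memory} characterizes one memoryless deployment, and shows that the tree number does not characterize any fixed number of them.
\begin{question}
Which parameter of $\Pi$ governs $n_K^{\ml}$ for $K\ge2$?
\end{question}

\paragraph{Computation.}
Our learner evaluates tree numbers and enumerates $\Pi$. It would be interesting to know which classes admit the same trade-off in polynomial time, given an optimization oracle.

\appendix

\section{Memoryless Deployments and Fractional Cliques}\label{app:memory}

A set of trajectories is independent in the contradiction graph exactly when one deterministic Markov policy is consistent with all of them. So, as in~\cite{AMSY24}, linear programming duality gives
\begin{equation}\label{eq:dual}
\frac1{\omega^\star(\Pi)}=\min_\nu\max_g\Pr_{\tau\sim\nu}[g\text{ is consistent with }\tau]=\max_\zeta\min_\tau\Pr_{g\sim\zeta}[g\text{ is consistent with }\tau].
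\end{equation}
Here $\tau$ ranges over the trajectories consistent with members of $\Pi$, and $g$ over all deterministic Markov policies. The distributions $\nu$ and $\zeta$ range over these two sets, respectively.

\begin{lemma}\label{lem:product}
Divide the layers into $K$ consecutive intervals. Let $\Pi_k$ be a class on the $k$th interval, with failure states and at least two policies. Then for $\eps<1/4$ and $\delta\le1/4$,
\[ n_K^{\ml}(\Pi_1\times\dots\times\Pi_K;\eps,\delta)\ \ge\ \tfrac12\min_k\omega^\star(\Pi_k). \]
\end{lemma}

\begin{proof}
Let $\omega=\min_k\omega^\star(\Pi_k)$, and let $\nu_k$ attain the minimum in \eqref{eq:dual} for $\Pi_k$. We first arrange that every trajectory in its support avoids the failure states and is inconsistent with some member of $\Pi_k$.

Call a state trivial if all of $\Pi_k$ agrees on it. Given a trajectory consistent with $\pi\in\Pi_k$, replace each failure state by another state of its layer. If all states are then trivial, put a nontrivial state in place of the one in its layer. Use the actions of $\pi$ at the new states. Only trivial states were removed. So a policy $g$ that is consistent with the new trajectory becomes consistent with the old one once it is made to agree with $\Pi_k$ on the trivial states. The change therefore does not increase the maximum in \eqref{eq:dual}.

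Draw $\tau_k\sim\nu_k$ and a uniform bit $y$, all independently. Use the lock of $\tau=\tau_1\cdots\tau_K$ with new rewards: the last pair of $\tau$ earns $y$, every other pair in layer $H$ earns $1/2$, and the earlier layers earn nothing.

Fix the coins of a learner with $n$ episodes. Say that round $k$ is \emph{lucky} if one of its episodes follows all of $\tau_1\cdots\tau_k$. The event that no earlier round is lucky depends only on $\tau_1,\dots,\tau_{k-1}$, and on this event so do the Markov policies run in round $k$. Each of them is consistent with $\tau_k$ with probability at most $1/\omega$. Hence some round is lucky with probability at most $n/\omega$.

If no round is lucky, the output does not depend on $y$. Suppose that it follows $\tau$ with probability $p$. It falls short of the best policy in the class by $(1-p)/2$ when $y=1$, and by $p/2$ when $y=0$. One of these exceeds $\eps$. So the learner fails with probability at least $(1-n/\omega)/2$, which forces $n\ge\omega/2$.
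\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Suppose that a logger $Q$ has exposure at least $1/N$ on every full trajectory consistent with a member of $\Pi$. The exposure of a full trajectory does not depend on the MDP, so the learner can compute it. Multiply the total reward of an episode $\tau$ by $\one[\pi\text{ is consistent with }\tau]/\rho_Q(\tau)$. The result is an unbiased estimate of $J(\pi)$ whose range and second moment are at most $N$. By Bernstein's inequality, $O(N\eps^{-2}\log(2|\Pi|/\delta))$ episodes suffice to learn $\Pi$.

The optimal $\zeta$ in \eqref{eq:dual} is a memoryless logger with $N=\omega^\star(\Pi)$. Together with Lemma~\ref{lem:product} for $K=1$, this proves the first item. The guesser is a logger with $N=T$, so also
\begin{equation}\label{eq:one}
n_1=O\bigl(T\eps^{-2}\log(2|\Pi|/\delta)\bigr).
\end{equation}

For the second item we use lines in a finite plane, the class with which Feldman and Xiao~\cite{FX15} separated the Littlestone dimension from the sample complexity of pure private learning. Let $m=H/K$ and $q=4^{m+1}$. Each layer is a copy of $\mathbb F_q^2$ together with a failure state. On the $k$th interval of $m$ layers, the class $\Pi_k$ has one policy for each non-vertical line $\ell$. This policy plays $1$ on the points of $\ell$ and $0$ elsewhere. Let $\Pi=\Pi_1\times\dots\times\Pi_K$, so that $\log|\Pi|=O(H)$.

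In any tree, a branch followed by a member of $\Pi_k$ is determined by the first layer in which it plays $1$ and the first layer in which it plays $1$ at a different point, if these exist. Hence $T(\Pi)\le(m+1)^{2K}$, and \eqref{eq:one} gives the bound on $n_1$.

It remains to bound $\omega^\star(\Pi_k)$ from below. Choose $\ell$ uniformly. Independently in each layer, take a uniform point of $\ell$ with probability $1/2$ and a uniform point of the plane otherwise. Label the points by the policy of $\ell$.

Fix a deterministic Markov policy $g$. Let $p_h$ be the fraction of the plane on which it plays $1$ in layer $h$, and let $p_h(\ell)$ be the corresponding fraction of $\ell$. The points of $\ell$ in distinct columns are pairwise independent and uniform in their columns. So $p_h(\ell)$ has mean $p_h$ and variance at most $1/(4q)$. By Chebyshev's inequality, with probability at least $1-4m/q$ we have $p_h(\ell)\le p_h+1/4$ in all $m$ layers. For such an $\ell$, the policy $g$ plays the right action in each layer independently, with probability at most
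\[ \tfrac12\,p_h(\ell)+\tfrac12\bigl(1-p_h+\tfrac1q\bigr)\le\tfrac34 . \]
So $g$ is consistent with the whole trajectory with probability at most $(3/4)^m+4m/q\le2(3/4)^m$. By \eqref{eq:dual}, $\omega^\star(\Pi_k)\ge\frac12(4/3)^m$, and Lemma~\ref{lem:product} completes the proof.
\end{proof}

\end{document}
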